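# Sharp Sobolev risk bounds for extreme learning machine that are uniform in the scale of the hidden weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme Learning Machine (ELM) is observed to be insensitive to the number $L$ of hidden nodes, and is conjectured to be insensitive to the scale $\sigma$ of its random weights. This paper proves both statements, up to constant factors, for the worst-case risk over a Sobolev ball. We consider erf, tanh or logistic nodes with Gaussian or uniform weights, inputs of bounded density on $[-1,1]^n$, bounded labels and clipped outputs. For smoothness $0<s<(n+1)/2$, $l$ samples and a tuned regularization parameter, the worst-case expected excess risk has exact order $L^{-2s/n}+l^{-2s/(2s+n)}$. This holds for all $1\le L\le\infty$ and $0<\sigma\le\infty$, with no logarithmic factor. The constants may depend on $n$, but not on $L$, $\sigma$ or $l$. For each fixed finite $\sigma$, the same order holds for every $s>0$. The proof uses the affine symmetry of the nodes to control their leverage. For the arcsine ELM kernel, we also find how large $\sigma$ must be when the regularization parameter has a bounded range.

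**Keywords:** Extreme learning machine; Parameter insensitivity; Generalization performance; Random features; Infinite hidden nodes

## 1. Introduction

Extreme Learning Machine draws the hidden layer of a network at random and fits only the output weights [2]. It has three meta-parameters: the number $L$ of hidden nodes, the scale $\sigma$ of the hidden weights and the regularization parameter $\lambda$. Its appeal rests on the belief that little tuning is needed.

Huang et al. [3] asked why the performance is so stable as $L$ varies. Frénay and Verleysen [4] observed that support vector regression with the infinite ELM kernel hardly depends on $\sigma$ once $\sigma$ is large. Wang, Wang and Ji [1] conjectured the same for ELM and supported this by experiments. They also bounded the gap between test and training error under a norm constraint. Such a bound leaves the training error uncontrolled, so it does not show that different values of $L$ or $\sigma$ reach the same test error.

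This paper determines the order of the test error itself. For inputs of bounded density on a cube, bounded labels, clipped outputs and targets in a Sobolev ball of smoothness $s<(n+1)/2$, we prove that

$$\inf_\lambda\ (\text{worst-case expected excess risk})\ \asymp\ L^{-2s/n}+l^{-2s/(2s+n)},$$

uniformly in $L$ and $\sigma$. The second term is the minimax rate [25]. Thus ELM is minimax optimal from $L\asymp l^{n/(2s+n)}$ up to $L=\infty$, and at no smaller order of $L$. This is true for almost linear nodes, for threshold nodes and at every scale between them.

Section 2 reviews ELM and earlier work. Section 3 proves the bounds and discusses them. Section 4 concludes.

## 2. Extreme learning machine

A hidden node with parameter $\theta=(w,b)\in\mathbf R^{n+1}$ computes $G_\theta(x)=g(w^Tx+b)$. Here $g$ is erf, tanh or the logistic function $1/(1+e^{-t})$. The parameters are $\theta_i=\sigma\zeta_i$, where the coordinates of all $\zeta_i$ are independent and are either all standard Gaussian or all uniform on $[-1,1]$. For $\sigma=\infty$ we take the pointwise limits, which are threshold nodes. The ELM kernels are

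$$\kappa_L(x,x')=\frac1L\sum_{i=1}^LG_{\theta_i}(x)G_{\theta_i}(x'),\qquad \kappa_\infty=E\,\kappa_1 .$$

For erf nodes and Gaussian weights, $\kappa_\infty$ is the arcsine kernel [5] studied in [1,4].

Given $l$ independent examples $(X_i,Y_i)$, independent of the hidden layer, ELM returns the minimizer $\hat f$ of

$$\lambda\sum_{i=1}^l(h(X_i)-Y_i)^2+\|h\|_{\kappa_L}^2 \tag{1}$$

over the reproducing kernel Hilbert space of $\kappa_L$. For finite $L$, the limit $\lambda=\infty$ is the original pseudo-inverse ELM.

Several lines of work are close to ours. Liu et al. [6] obtained almost optimal learning rates for suitably designed hidden layers. Bach [7] and Rudi and Rosasco [8] related the required number of random features to their leverage. Their sharpest results need a uniform leverage bound or a sampling law adapted to the problem. Lin and Reimherr [15] showed that a Gaussian kernel of fixed bandwidth attains Sobolev rates with an exponentially small ridge.

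Optimal approximation with prescribed nodes goes back to Mhaskar [9] and Petrushev [10]. Liu, Mao and Xu [11] treated random ReLU$^k$ nodes, up to a logarithm. Fu and Wang [12] studied optimal Sobolev approximation by prescribed and sampled sigmoidal nodes, and Li, Mao and Xu [13,14] treated analytic activations. To our knowledge, no earlier result gives the optimal order for the standard ELM weight laws uniformly in their scale, or over the whole range of $L$. The absence of a logarithm parallels a result of Krieg and Sonnleitner [16] on random sampling points.

Our Lemma 2 builds on the Taylor and ridge constructions of [9,10]. Lowering leverage by reweighting is an idea of Cohen et al. [17]. The eigenvalue count in Lemma 4 follows Minsker [19]. Lemma 7 is a leave-one-out argument in the spirit of [20], and Lemma 8 is a counting argument as in [21].

The main new steps are two uses of affine symmetry. In Lemma 3, a single node of small leverage forces small leverage on a whole region of nodes. In Lemma 5, averaging over similar copies of the target removes the logarithm that matrix concentration would otherwise cost.

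## 3. The solutions of the two insensitivity problems

### 3.1. Sharp bounds on the generalization performance of ELM

#### 3.1.1. Notations

Let $\Omega=[-1,1]^n$, let $\mathbb B_R$ be the centered ball of radius $R$, and let $\Pi_M$ be the polynomials of degree at most $M$. The norm of $H^s(\mathbf R^n)$ is $\|\cdot\|_s$, and $t_0=(n+1)/2$.

Fix $s,D>0$ and $\Lambda\ge1$. The class $\mathcal P_s$ consists of the laws of $(X,Y)$ such that $X$ has a density at most $\Lambda$ on $\Omega$, $|Y|\le D$, and $f^*=E[Y|X=\cdot]$ has an extension with $\|f^*\|_s\le1$. Write $[h]$ for $h$ clipped to $[-D,D]$. The worst-case excess risk is

$$\mathcal E(\sigma,L,\lambda)=\sup_{\mathcal P_s}E\big([\hat f](X)-f^*(X)\big)^2 .$$

The expectation is over the hidden layer, the sample and the test input.

Fix $\eta\in(0,1)$. We call $\sigma$ **admissible for the integer $m$** if

$$s<t_0\ \text{ and }\ 0<\sigma\le\infty,\qquad\text{or}\qquad s\ge t_0\ \text{ and }\ 0<\sigma\le m^{1-\eta}.$$

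Constants $c,C$, including those implicit in $\asymp$, may depend on $n,g,s,\eta,D,\Lambda$ and on the fixed numbers $R,H,A,t$ below. They never depend on $\sigma,L,l,\lambda,\rho,k$ or $m$.

Put $q=2$ for erf and $q=1$ otherwise. Besides $|g|\le1$ on $\mathbf R$, we use three properties.

* **(G1)** $g$ is analytic and $|g'(u+iv)|\le Ce^{v^2-|u|}$, for all $v$ if $q=2$ and for $|v|\le1$ if $q=1$.
* **(G2)** $1/\widehat{g'}$ is entire and $|1/\widehat{g'}(z)|\le e^{4|z|^q}$.
* **(G3)** For odd $j$, the Taylor coefficients at $0$ satisfy $|g_j|\ge(5j^{1-1/q})^{-j}$.

Property (G1) is immediate. For (G2), the three Fourier transforms are $2e^{-\tau^2/4}$, $\pi\tau/\sinh(\pi\tau/2)$ and $\pi\tau/\sinh(\pi\tau)$. Property (G3) follows from the series of erf and from the partial fractions of tanh. The latter give $|g_j|\ge2(2/\pi)^{j+1}$ for tanh and $|g_j|\ge2\pi^{-j-1}$ for the logistic function.

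For $\rho>0$ and integers $k\ge1$, define

$$\Psi(\rho,k)=k\ln\big(1+k^{q-1}\rho^{-q}\big).$$

It decreases in $\rho$, increases in $k$, and satisfies

$$\tfrac12\min\{k,(k/\rho)^q\}\le\Psi(\rho,k)\le(k/\rho)^q. \tag{2}$$

Let $\mu$ be a finite measure on parameters and $P$ a finite measure on inputs. On $L^2(P)$ put $K_\mu=\int G_\theta\otimes G_\theta\,d\mu$. For $\gamma>0$, the penalized approximation error is

$$\mathcal A(f;\mu,\gamma)=\gamma\langle f,(K_\mu+\gamma)^{-1}f\rangle=\min_a\Big\{\Big\|f-\int aG_\theta\,d\mu\Big\|^2+\gamma\int a^2d\mu\Big\}. \tag{3}$$

It is at most $\|f\|^2$, decreases with $\mu$, and increases with $P$ and $\gamma$. Multiplying $\gamma$ by $C\ge1$ multiplies it by at most $C$.

The effective dimension $\mathcal N(\mu,\gamma)=\operatorname{tr}K_\mu(K_\mu+\gamma)^{-1}$ is subadditive in $\mu$. Splitting the trace over a subspace $V$ and its complement gives

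$$\mathcal N(\mu,\gamma)\le\dim V+\gamma^{-1}\int\operatorname{dist}(G_\theta,V)^2d\mu. \tag{4}$$

We write $\mathcal A_L(f,\gamma)$ and $\mathcal N_L(\gamma)$ for these quantities when the operator is that of $\kappa_L$ on $L^2(\Omega)$. For finite $\sigma$ and $L$, this means that $\mu$ is the empirical measure of the nodes.

A similarity $Sx=rOx+v$, with $O$ orthogonal, acts on parameters by

$$S^*(w,b)=(rO^Tw,\ b+w^Tv).$$

Then $G_\theta\circ S=G_{S^*\theta}$ and $|\det S^*|=r^n$. Image measures are written $SP$ and $S^*\mu$.

#### 3.1.2. Lemmas

The first two lemmas show that, for nodes of scale $\rho$, frequency $k$ corresponds to a precision that is exponential in $\Psi(\rho,k)$.

**Lemma 1.** *Fix $R,H\ge1$ and $A\ge0$, and take distances in $L^2(\mathbb B_R)$.*

*(a) Let $M\ge1$, $\tau\ge0$ and $y=R|w|\sinh\tau$, with $y\le1$ if $q=1$. Then*
$$\operatorname{dist}(G_\theta,\Pi_M)^2\le CM^{-1}e^{3y^2-2M\tau}.$$

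*(b) If $|w|\le H\rho$ and $M=\lceil(A+6)RHk\rceil$, then*
$$\operatorname{dist}(G_\theta,\Pi_M)^2\le Ck^{-1}e^{-A\Psi(\rho,k)}.$$

**Proof.** (a) Assume $w\ne0$ and put $F(\vartheta)=g(R|w|\cos\vartheta+b)$. The integral of $|F'|$ over a period of the line $\operatorname{Im}\vartheta=\pm\tau$ equals the integral of $|g'|$ along an ellipse of half-height $y$. By (G1) and $|dz|\le|du|+|dv|$, it is at most $C(1+y)e^{y^2}$.

Shifting the contour bounds the $j$th cosine coefficient of $F$ by $C(1+y)e^{y^2-j\tau}/j$. Truncation at degree $M$ therefore gives a polynomial $p$ with

$$\int_{-1}^1|g(R|w|u+b)-p(u)|^2du\le CM^{-1}e^{3y^2-2M\tau}.$$

Now use the polynomial $p(w^Tx/(R|w|))$.

(b) Let $y_0=1$ if $q=1$ and $y_0=\min\{k/\rho,\sqrt k\}$ if $q=2$. In both cases $y_0^2\le1+2\Psi$ and $k\operatorname{arsinh}(y_0/\rho)\ge\Psi/2$. Take $\tau=\operatorname{arsinh}(y_0/(RH\rho))$. Then $y\le y_0$, and concavity gives $\tau\ge\Psi/(2RHk)$. Apply (a). □

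From now on $R=2\sqrt n+1$. For a constant $B$, let $U_\rho$ and $U'_\rho$ be the uniform probability measures on

$$\Theta_\rho=\{\rho\le|w|\le2\rho,\ |b|\le B\rho\},\qquad\Theta'_\rho=\{|w|\le4\rho,\ |b|\le5B\rho\}.$$

**Lemma 2.** *There are $B,A_0\ge1$, depending only on $n$ and $g$, with the following property. For all $t\ge t_0$, $f\in H^t(\mathbf R^n)$, $\rho>0$ and $k\ge1$, some $a\in L^2(U_\rho)$ satisfies*

$$\Big\|f-\int aG_\theta\,dU_\rho\Big\|_{L^2(\mathbb B_R)}\le Ck^{-t}\|f\|_t,\qquad\|a\|\le Ce^{A_0\Psi(\rho,k)}\|f\|_{t_0}.$$

**Proof.** Put $z=k^{1-1/q}$, so that $\Psi=k\ln(1+(z/\rho)^q)$. It suffices to construct $a$ for any measure bounded by $CU_\rho$. We distinguish two cases by a large constant $z_0$, which is chosen before $B$.

*Case 1: $z/\rho\ge z_0$.* Let $p$ be the projection of $f$ onto $\Pi_k$ in $L^2([-R,R]^n)$. Its error is at most $Ck^{-t}\|f\|_t$ [22].

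On any fixed cube, the absolute monomial coefficients of a polynomial of degree at most $J\ge1$ sum to at most $C^J$ times its $L^2$ norm. This follows by expansion in Legendre polynomials. In particular, the sum for $p$ is at most $C^k\|f\|_0$.

Fix a cube $Q\subset\{1\le|w|\le2,\ |b|\le1\}$. Given $|\alpha|\le k$, choose $\alpha_0\in\{0,1\}$ so that $j=|\alpha|+\alpha_0\le2k$ is odd. On polynomials in $\theta$ of degree at most $3k$, consider the functional that extracts the coefficient of $w^\alpha b^{\alpha_0}$. With respect to the uniform probability on $\rho Q$, it is represented by a function of $L^2$ norm at most $C^k\rho^{-j}$.

In the Taylor expansion of $G_\theta(x)$, that coefficient is $g_jx^\alpha$ times a multinomial coefficient. Dividing by these factors and using (G3), we obtain a function $a_\alpha$ of norm at most $C^k(z/\rho)^{2k}$. Its integral against the Taylor polynomial of degree $3k$ is $x^\alpha$.

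By (G1), $|g|\le C^k$ on the complex disc of radius $z$. For large $z_0$, Cauchy's estimate bounds the Taylor remainder by $C^k(\rho/z)^{3k}$ for $\theta\in\rho Q$ and $x\in\mathbb B_R$. Summing over the monomials, we represent $p$ with

$$\text{error}\le C^k(\rho/z)^k\|f\|_0,\qquad\text{coefficient norm}\le C^k(z/\rho)^{2k}\|f\|_0 .$$

Here $C$ depends only on $n$ and $g$. For large $z_0$, these are at most $e^{-k}\|f\|_0$ and $e^{3\Psi}\|f\|_0$.

*Case 2: $z/\rho<z_0$.* Here $(k/\rho)^q\le z_0^qk$ and $(k/\rho)^q\le C\Psi$. Fourier inversion in polar coordinates gives

$$f(x)=\int F_\omega(\omega^Tx)\,d\omega,\qquad\widehat{F_\omega}(\tau)=c_n|\tau|^{n-1}\widehat f(\tau\omega),$$

where $d\omega$ is the uniform probability on the unit sphere. Multiply $F_\omega$ by a fixed smooth function that equals $1$ on $[-R,R]$ and is supported in $[-2R,2R]$. Call the product $f_\omega$. The representation still holds on $\mathbb B_R$, and

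$$\int\|f_\omega\|^2_{H^{t-(n-1)/2}}d\omega\le C\|f\|_t^2,\qquad\int\|f_\omega'\|_{L^2}^2d\omega\le C\|f\|_{t_0}^2. \tag{5}$$

For any profiles $e_\omega$ we also have

$$\Big\|\int e_\omega(\omega^Tx)\,d\omega\Big\|^2_{L^2(\mathbb B_R)}\le C\int\|e_\omega\|^2_{H^{-(n-1)/2}}d\omega. \tag{6}$$

Indeed, test against $h$ supported in $\mathbb B_R$ and use $\iint(1+\tau^2)^{(n-1)/2}|\widehat h(\tau\omega)|^2d\tau\,d\omega\le C\|h\|_0^2$. This follows from Plancherel's identity for $|\tau|\ge1$, and from $|\widehat h|\le C\|h\|_0$ for $|\tau|\le1$.

Let $\chi$ be the indicator of $[-2k,2k]$ convolved with $k$ copies of the uniform density on $[-1,1]$. It equals $1$ on $[-k,k]$ and vanishes outside $[-3k,3k]$. Its derivatives of orders $0,\dots,k$ are bounded by $1$. Let $\tilde f_\omega$ have Fourier transform $\chi\widehat{f_\omega}$. By (5) and (6), replacing $f_\omega$ by $\tilde f_\omega$ costs at most $Ck^{-t}\|f\|_t$.

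For $r\in[\rho,2\rho]$, define $a_{\omega,r}$ by

$$\widehat{a_{\omega,r}}(\tau)=\chi(\tau)\,\widehat{f'_\omega}(\tau)\big/\widehat{g'}(\tau/r).$$

Put $\Gamma=\exp(4(4k/\rho)^q)$. By (G2) and Cauchy's estimate on discs of radius $k$, the derivatives of $1/\widehat{g'}(\tau/r)$ of orders $0,\dots,k$ are at most $\Gamma$ on $[-3k,3k]$. Leibniz's rule and Plancherel's identity yield

$$\|a_{\omega,r}\|_{L^2}\le\Gamma\|f'_\omega\|_{L^2},\qquad\|v^ka_{\omega,r}(v)\|_{L^2}\le(2R+2)^k\Gamma\|f'_\omega\|_{L^2}. \tag{7}$$

Moreover,

$$\int a_{\omega,r}(v)\,g(r(u-v))\,dv=\tilde f_\omega(u).$$

The two sides have the same derivative, and both vanish at infinity because $\int a_{\omega,r}=0$.

Since $\Gamma\le e^{Ck}$, (7) and the Cauchy–Schwarz inequality let us choose $B$ so that

$$\int_{|v|>B/2}|a_{\omega,r}(v)|\,dv\le Ce^{-k}\|f'_\omega\|_{L^2}.$$

Discard this tail and average over $\omega$ and $r$. For uniform $\omega$, $r\in[\rho,2\rho]$ and $v\in[-B/2,B/2]$, the law of the node $(r\omega,-rv)$ is at most $CU_\rho$. By (5) and (7), the coefficient norm is at most $C\Gamma\|f\|_{t_0}$. Finally, $\Gamma\le e^{A_0\Psi}$ for a suitable $A_0\ge3$. □

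Fix these $B$ and $A_0$, and put

$$\gamma_k=k^{-(n+1)}e^{-(2A_0+1)\Psi(\rho,k)}.$$

Lemma 1 and (4) bound the average leverage of the nodes. Sampling needs a bound on the largest leverage. The next lemma provides one after a reweighting that keeps at least half the weight of every node used in Lemma 2.

**Lemma 3.** *There is $C_1$ such that, for all $\rho$ and $k$, some function $\varphi$ with values in $[0,1]$ has the following properties. First, $\varphi\ge1/2$ on $\Theta_\rho$. Second, with $K=K_{\varphi U'_\rho}$ on $L^2(\mathbb B_R)$ and $N=C_1k^n$,*

$$\varphi(\theta)\,\langle G_\theta,(K+\gamma_k)^{-1}G_\theta\rangle\le N\quad\text{for all }\theta.$$

**Proof.** Let $N>0$, to be chosen below. For finite measures $\mu,P$, put $\ell[\mu,P](\theta)=\gamma_k^{-1}\mathcal A(G_\theta;\mu,\gamma_k)$, computed in $L^2(P)$. Define functions on $\mathbf R^{n+1}$ by

$$\varphi_0=1,\qquad\varphi_{i+1}=\big(1+\ell[\varphi_i\mu,P]/N\big)^{-1}.$$

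Since $\ell$ decreases with $\mu$, they decrease to a limit $\varphi=\varphi[\mu,P]$. By dominated convergence, $K_{\varphi_i\mu}\to K_{\varphi\mu}$ in norm. Hence

$$\varphi\cdot\ell[\varphi\mu,P]=N(1-\varphi). \tag{8}$$

Induction on $i$, using (3), gives two further facts:

1. $\varphi[\mu,P]$ increases with $\mu$ and decreases with $P$.
2. $\varphi[S^*\mu,P](S^*\theta)=\varphi[\mu,SP](\theta)$ for every similarity $S$.

We first find one good node. Let $P_0$ be $2^n$ times Lebesgue measure on $\mathbb B_{2R+2B}$. Let $\mu_0=c_1U_\rho$, where $c_1=2^{-n}\operatorname{vol}\Theta_\rho/\operatorname{vol}\Theta'_\rho$ does not depend on $\rho$. Put $\bar\varphi=\varphi[\mu_0,P_0]$. Integrating (8), and using (4) and Lemma 1(b) on this larger ball, gives

$$Nc_1\int(1-\bar\varphi)\,dU_\rho=\mathcal N(\bar\varphi\mu_0,\gamma_k)\le C_2k^n,$$

with $C_2$ independent of $N$. Take $N=2C_2k^n/c_1$. Then $\bar\varphi(\theta_0)\ge1/2$ for some $\theta_0=(w_0,b_0)\in\Theta_\rho$.

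Now let $\theta=(w,b)\in\Theta_\rho$ be arbitrary. Choose $S$ with $rO^Tw_0=w$ and $v=(b-b_0)w_0/|w_0|^2$. Then $S^*\theta_0=\theta$, $1/2\le r\le2$ and $|v|\le2B$. Therefore $S^*\mu_0\le U'_\rho$. Also $SP\le P_0$ when $P$ is Lebesgue measure on $\mathbb B_R$. By the two facts,

$$\varphi[U'_\rho,P](\theta)\ge\varphi[S^*\mu_0,P](S^*\theta_0)=\varphi[\mu_0,SP](\theta_0)\ge\bar\varphi(\theta_0)\ge\tfrac12 .$$

Together with (8), this proves the lemma for $\varphi=\varphi[U'_\rho,P]$. □

**Lemma 4.** *Let $\hat\mu=L^{-1}\sum_{i\le L}\epsilon_i\delta_{\theta_i}$, where the $\theta_i\sim U'_\rho$ and the Bernoulli$(p)$ variables $\epsilon_i$ are independent. Suppose $pL\ge N=C_1k^n$. There is a deterministic operator $\Delta\succeq0$ on $L^2(\mathbb B_R)$, with $\operatorname{tr}\Delta\le CNe^{-pL/(16N)}$, such that for $t\ge t_0$ and $f\in H^t$,*

$$E\,\mathcal A(f;\hat\mu,p\gamma_k)\le Ck^{-2t}\|f\|_t^2+Ck^{-(n+1)}e^{-\Psi(\rho,k)}\|f\|_{t_0}^2+\langle f,\Delta f\rangle .$$

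**Proof.** Take $\varphi$ and $K$ from Lemma 3. Put $W=(K+\gamma_k)^{-1/2}$, $\Sigma=WKW$, $\beta=pL/N$ and

$$T_i=N^{-1}\epsilon_i\varphi(\theta_i)\,WG_{\theta_i}\otimes WG_{\theta_i}.$$

Then $0\preceq T_i\preceq I$, $\sum ET_i=\beta\Sigma$, $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le N$. Let $\nu$ be the number of eigenvalues of $Z=\beta\Sigma-\sum T_i$ above $\beta/2$.

Independent centered symmetric matrices $Z_i\preceq I$ satisfy

$$E\operatorname{tr}\exp\Big(\tfrac14\sum Z_i\Big)\le\operatorname{tr}\exp\Big(\tfrac1{16}\sum EZ_i^2\Big)$$

by [18, Lemmas 3.5.1 and 6.6.2]. For $Z_i=ET_i-T_i$ we have $EZ_i^2\preceq ET_i$. In finite dimension it follows that

$$E\operatorname{tr}(e^{Z/4}-I-Z/4)\le\operatorname{tr}(e^{\beta\Sigma/16}-I)\le Ne^{\beta/16}.$$

Every eigenvalue contributes a nonnegative amount on the left. As $\beta\ge1$, one above $\beta/2$ contributes at least $ce^{\beta/8}$. Thus $E\nu\le CNe^{-\beta/16}$. This bound extends to $L^2(\mathbb B_R)$ by increasing finite-dimensional compressions and the min–max principle.

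We have $\sum T_i+\beta\gamma_kW^2=\beta I-Z$. Add the spectral part of $Z$ above $\beta/2$, conjugate by $W^{-1}$ and multiply by $N/L$. Since $\varphi\le1$, we obtain $F\succeq0$ of rank $\nu$ with

$$K_{\hat\mu}+p\gamma_k+F\succeq\tfrac p2(K+\gamma_k).$$

The operator

$$p\gamma_k\big[(K_{\hat\mu}+p\gamma_k)^{-1}-(K_{\hat\mu}+p\gamma_k+F)^{-1}\big]$$

lies between $0$ and $I$ and has rank at most $\nu$. Let $\Delta$ be its expectation. Then $\operatorname{tr}\Delta\le E\nu$ and

$$E\,\mathcal A(f;\hat\mu,p\gamma_k)\le2\mathcal A(f;\varphi U'_\rho,\gamma_k)+\langle f,\Delta f\rangle.$$

Finally, $\varphi U'_\rho\ge cU_\rho$, so Lemma 2 bounds the first term. □

The operator $\Delta$ accounts for the directions that the random nodes miss. We now show that they can hold only a small part of a fixed target. Put $B'=5B+12$.

**Lemma 5.** *Let $L$ and $\sigma$ be finite. Suppose that the law of the nodes has density at least $p/\operatorname{vol}\Theta'_\rho$ on $\{|\theta|\le B'\rho\}$. Let $f\in L^2(\mathbf R^n)$ have Fourier support in $\{j/2\le|\xi|\le j\}$ with $j\ge2$, or in $\{|\xi|\le1\}$ with $j=1$. Then, for $k\ge j$ and $t\ge t_0$,*

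$$E\,\mathcal A_L(f,p\gamma_k)\le C\Big[(j/k)^{2t}+(j/k)^{n+1}e^{-\Psi(\rho,k)}+(k/j)^ne^{-cpL/k^n}\Big]\|f\|_0^2. \tag{9}$$

**Proof.** If $pL<C_1k^n$, use $\mathcal A_L\le\|f\|_0^2$. Otherwise, consider a similarity $S$ with $1\le r\le2$ and $|v|\le1$. It maps $\Omega$ into $\mathbb B_R$, and the law of the nodes dominates $pS^*U'_\rho$. By independent thinning, the empirical measure of the nodes dominates a copy of $S^*\hat\mu$, with $\hat\mu$ as in Lemma 4. A change of variables in (3) gives

$$E\,\mathcal A_L(f,p\gamma_k)\le E\,\mathcal A(f\circ S^{-1};\hat\mu,p\gamma_k),$$

where the right side is computed on $\mathbb B_R$. Apply Lemma 4. Since $\|f\circ S^{-1}\|_t\le Cj^t\|f\|_0$, its first two terms give the first two terms of (9).

The operator $\Delta$ does not depend on $S$. We may therefore average the third term over uniform $r\in[1,2]$, Haar distributed $O$ and uniform $v\in\mathbb B_1$. For $e\in L^2(\mathbb B_R)$, extend the integral over $v$ to $\mathbf R^n$ and use Plancherel's identity:

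$$E_S|\langle f\circ S^{-1},e\rangle|^2\le C\int E_{r,O}|\widehat f(rO^T\xi)|^2\,|\widehat e(\xi)|^2d\xi .$$

The vector $rO^T\xi$ has density at most $C|\xi|^{-n}$. For $j\ge2$, the integrand vanishes unless $|\xi|\ge j/4$. Hence

$$E_S|\langle f\circ S^{-1},e\rangle|^2\le Cj^{-n}\|f\|_0^2\|e\|^2.$$

For $j=1$ this follows from the Cauchy–Schwarz inequality. Summing over the eigenvectors of $\Delta$ bounds the averaged third term by $Cj^{-n}\|f\|_0^2\operatorname{tr}\Delta$. □

**Lemma 6.** *Let $m\ge1$ be an integer, let $m^n\le L\le\infty$, and let $\sigma$ be admissible for $m$. There is a deterministic $\gamma>0$, independent of $s$ and $f$, such that*

$$E\,\mathcal A_L(f,\gamma)\le Cm^{-2s}\|f\|_s^2\quad\text{for all }f\in H^s,\qquad E\,\mathcal N_L(\gamma)\le Cm^n. \tag{10}$$

*For erf nodes, Gaussian weights and $L=\infty$, it satisfies $\gamma^{-1}\le m^{n+1}e^{C_3m/\sigma}$.*

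**Proof.** First let $L$ and $\sigma$ be finite.

*Choice of $\gamma$.* Put $\rho=\sigma u/B'$. For uniform weights take $u=1$. For Gaussian weights let $u\ge1$ solve

$$u^2=1+\min\{\ln(L/m^n),\ \Psi(\sigma u/B',m)\}. \tag{11}$$

The right side is continuous, nonincreasing in $u$ and at least $1$, so there is a unique solution. In both cases Lemma 5 applies with $p=ce^{-u^2}$. Write $\Psi=\Psi(\rho,m)$ and $A=2A_0+2$, and set

$$\gamma=m^{-(n+1)}e^{-A\Psi}.$$

Then $pL\ge cm^n$ and $p\ge ce^{-\Psi}$. Consequently $\gamma\le Cp\gamma_k$ for every $k\le m$.

*Approximation.* Split $f$ into Fourier blocks $f_j$ as in Lemma 5, where $j\le m$ runs over the powers of two, and a remainder. The remainder has frequencies above $m/2$, so its squared norm is at most $Cm^{-2s}\|f\|_s^2$.

Apply (9) to $f_j$ with $k=\lceil m(j/m)^\delta\rceil\in[j,m]$, for a fixed $\delta\in(0,1)$. Then $j/k\le(j/m)^{1-\delta}$. The last term of (9) is at most $(m/j)^n\exp(-c(m/j)^{\delta n})$, which decays faster than any power of $m/j$.

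If $s<t_0$, take $t=t_0$ and choose $\delta$ with $(1-\delta)t_0>s$.

If $s\ge t_0$, then $\sigma\le m^{1-\eta}$, and we claim that $\rho\le\sqrt2\,m^{1-\eta/2}$. Indeed, if $\rho\ge m^{1-\eta/2}$, then (2) gives $u^2\le1+\Psi\le2m^\eta$, and $\rho\le\sigma u$. Take $\delta=\eta/4$, so that $k\ge m^{1-\eta/4}$. By (2), $\Psi(\rho,k)\ge cm^{\eta/4}$, so the middle term of (9) decays faster than any power of $m$. Choose $t$ with $(1-\delta)t>s$.

In either case there is $s'>s$ such that

$$E\,\mathcal A_L(f_j,\gamma)\le C(j/m)^{2s'}\|f_j\|_0^2\le Cm^{-2s}(j/m)^{2(s'-s)}\|f\|_s^2 .$$

The map $f\mapsto(E\,\mathcal A_L(f,\gamma))^{1/2}$ is a seminorm. Summing a geometric series proves the first bound in (10).

*Effective dimension.* Call a node large if $|w|>H\rho$. Choose the constant $H$ so that uniform nodes are never large, and Gaussian nodes are large with probability $p_0\le Ce^{-Au^2}$. By (4) and Lemma 1(b), the other nodes contribute at most $Cm^n$ to $\mathcal N_L(\gamma)$.

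The expected contribution of the large nodes has two bounds. By rank, it is at most $Lp_0$. By (4) and Lemma 1(a) with $\tau=0$ and $M=m$, it is at most $Cm^n(1+p_0e^{A\Psi})$. If the minimum in (11) is $\ln(L/m^n)$, the first bound is at most $Cm^n$. If the minimum is $\Psi$, the second is. This proves (10).

*Limits.* For fixed $\sigma$ and $m$, the number $\gamma$ is constant for large $L$. By the law of large numbers, the operator of $\kappa_L$ converges almost surely in trace norm to that of $\kappa_\infty$. Fatou's lemma gives (10) for $L=\infty$. As $\sigma\to\infty$, we have $\gamma\to m^{-(n+1)}$, and the operators converge in trace norm by dominated convergence. This gives (10) for $\sigma=\infty$.

In the last assertion of the lemma, $u^2=1+\Psi$. By (2), $\Psi(1+\Psi)\le(B'm/\sigma)^2$, so we can take $C_3=AB'$. □

**Lemma 7.** *Fix the hidden layer and a law in $\mathcal P_s$. For $\lambda=1/((l+1)\gamma)$,*

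$$E\big([\hat f](X)-f^*(X)\big)^2\le2\Lambda\,\mathcal A_L(f^*,\gamma)+\frac{34\Lambda D^2}{l+1}\,\mathcal N_L(\gamma).$$

**Proof.** Take $l+1$ examples, with Gram matrix $\mathbf K$, label vector $y$ and regression values $\mathbf f$. Let $\mathbf M=\mathbf K(\mathbf K+I/\lambda)^{-1}$, $\hat y=\mathbf My$ and $h_i=\mathbf M_{ii}\in[0,1)$. The prediction $\tilde y_i$ at $X_i$ from the other $l$ examples satisfies the leave-one-out identity

$$\hat y_i=(1-h_i)\tilde y_i+h_iy_i.$$

Put $e_i=|[\tilde y_i]-\mathbf f_i|\le\min\{2D,|\tilde y_i-\mathbf f_i|\}$. Then

$$e_i=(1-h_i)e_i+h_ie_i\le|\hat y_i-\mathbf f_i|+4Dh_i .$$

Given the inputs, the label noises are independent and centered, with variances at most $D^2$. Therefore

$$E\Big[\sum_ie_i^2\,\Big|\,X_1,\dots,X_{l+1}\Big]\le2\,\mathbf f^T(I-\mathbf M)\mathbf f+34D^2\operatorname{tr}\mathbf M .$$

The quadratic form equals $\min_h\{\sum_i(\mathbf f_i-h(X_i))^2+\|h\|^2_{\kappa_L}/\lambda\}$. Its expectation is at most $(l+1)\Lambda\mathcal A_L(f^*,\gamma)$.

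The trace of $\mathbf M$ is $\operatorname{tr}\hat C(\hat C+\gamma)^{-1}$, where $\hat C$ is the empirical covariance operator on the kernel space. This function is concave and increasing in $\hat C$. Jensen's inequality and the density bound give $E\operatorname{tr}\mathbf M\le\Lambda\mathcal N_L(\gamma)$. By exchangeability, each $Ee_i^2$ equals the risk to be bounded. □

**Lemma 8.** *(a) For each integer $N\ge1$ there is a finite family of functions $f$, with $\|f\|_s\le1$ and $|f|\le D/2$, having the following property. For every space $V$ of measurable functions with $\dim V\le N$, the average over the family of $\inf_{h\in V}\|f-[h]\|^2_{L^2(\Omega)}$ is at least $cN^{-2s/n}$.*

*(b) Every estimator has worst-case excess risk at least $cl^{-2s/(2s+n)}$ on $\mathcal P_s$.*

**Proof.** (a) Divide $\Omega$ into $J$ equal cubes with centers $x_i$, where $100N\le J\le CN$. Let $\psi_i$ be rescaled copies of one smooth bump, supported in these cubes and equal to $1$ on the concentric cubes of half the side. For $\xi\in\{\pm1\}^J$, put

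$$f_\xi=\varepsilon\sum_i\xi_i\psi_i,\qquad\varepsilon=cJ^{-s/n}.$$

For small $c$, interpolation between integer Sobolev norms gives $\|f_\xi\|_s\le1$, and $|f_\xi|\le D/2$.

Fix an offset $v$ within the half-size cube. By Sauer's lemma, $V$ produces at most $(eJ/N)^N$ patterns of positivity at the points $x_i+v$. By Hoeffding's inequality, a uniform $\xi$ lies within Hamming distance $J/4$ of one of them with probability at most $(eJ/N)^Ne^{-J/8}\le1/2$. Hence

$$E_\xi\inf_{h\in V}\sum_i|f_\xi-[h]|^2(x_i+v)\ge J\varepsilon^2/8.$$

Integrate over the offsets, which form a set of volume $1/J$.

(b) This is the classical minimax bound. Use the same family with $J\asymp l^{n/(2s+n)}$, uniform $X$, and labels $\pm D$ with mean $f_\xi(X)$. Neighboring sign vectors give sample laws with Kullback–Leibler divergence at most $Cl\varepsilon^2/J\le C$. Assouad's lemma [23, Theorem 2.12] gives risk at least $c\varepsilon^2$. □

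#### 3.1.3. Theorems

Theorems 1 and 2 hold for each activation and each weight law of Section 2. We begin with approximation.

**Theorem 1.** *Let $L<\infty$, and let $\sigma$ be admissible for $\lfloor L^{1/n}\rfloor$. Let $V_L$ be the span of the hidden nodes. For every $f\in H^s(\mathbf R^n)$,*

$$E\inf_{h\in V_L}\|f-h\|^2_{L^2(\Omega)}\le CL^{-2s/n}\|f\|_s^2 .$$

*Consequently, the pseudo-inverse ELM satisfies*
$$\mathcal E(\sigma,L,\infty)\le C(L^{-2s/n}+L/l).$$

**Proof.** The infimum is at most $\mathcal A_L(f,\gamma)$ for every $\gamma$, so Lemma 6 gives the first claim. For the second, let $\gamma\to0$ in Lemma 7. The ridge solution converges to the pseudo-inverse solution, $\mathcal A_L$ converges to the infimum, and $\mathcal N_L\le L$. □

The main result also covers networks with far more nodes than examples.

**Theorem 2.** *Let $l\ge1$, $1\le L\le\infty$ and $m=\lfloor\min\{L^{1/n},l^{1/(2s+n)}\}\rfloor$. Suppose either that $s<(n+1)/2$ and $0<\sigma\le\infty$, or that $s\ge(n+1)/2$ and $0<\sigma\le m^{1-\eta}$. Then*

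$$\inf_{\lambda>0}\mathcal E(\sigma,L,\lambda)\ \asymp\ L^{-2s/n}+l^{-2s/(2s+n)},$$

*with constants independent of $\sigma$, $L$ and $l$.*

**Proof.** Take $\gamma$ from Lemma 6 and $\lambda=1/((l+1)\gamma)$. Lemma 7 gives

$$\mathcal E\le C(m^{-2s}+m^n/l)\le Cm^{-2s},$$

which is the upper bound.

For finite $L$, the output belongs to $V_L$. Apply Lemma 8(a) with $N=L$, uniform inputs and noiseless labels, and average over the hidden layer. This gives $\mathcal E\ge cL^{-2s/n}$. Lemma 8(b) gives the other term. □

For a fixed finite $\sigma$, the condition $\sigma\le m^{1-\eta}$ fails for only finitely many $m$. The lower bounds do not use it, and $\mathcal E\le4D^2$ always. So the order in Theorem 2 holds for every $s>0$ if the upper constant is allowed to depend on $\sigma$.

In practice $\lambda$ is searched over a bounded range. For the kernel of [1,4], the next theorem says what "$\sigma$ large enough" then means.

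**Theorem 3.** *Take erf nodes, Gaussian weights and $L=\infty$. Let $s<(n+1)/2$, $1\le\sigma<\infty$, $l\ge2$ and $\bar\lambda\ge l^2$. Then, with constants independent of $\sigma$, $l$ and $\bar\lambda$,*

$$\inf_{0<\lambda\le\bar\lambda}\mathcal E(\sigma,\infty,\lambda)\ \asymp\ (\sigma\ln\bar\lambda)^{-2s}+l^{-2s/(2s+n)} .$$

**Proof.** For the upper bound, apply Lemma 6 with

$$m=\max\Big\{1,\Big\lfloor\min\Big\{\frac{\sigma\ln\bar\lambda}{2C_3},\ l^{1/(2s+n)}\Big\}\Big\rfloor\Big\}.$$

Since $m^{n+1}\le l^2$, we have

$$\frac1{(l+1)\gamma}\le le^{C_3}\bar\lambda^{1/2}\le e^{C_3}\bar\lambda.$$

Multiplying $\gamma$ by $e^{C_3}$ preserves (10) up to a constant and brings $\lambda$ into the allowed range. Lemma 7 then gives the upper bound.

For the lower bound, Lemma 8(b) lets us assume $\sigma\ln\bar\lambda\le l^{1/(2s+n)}\le\bar\lambda$. Comparing with $h=0$ in (1) gives $\|\hat f\|^2_{\kappa_\infty}\le\lambda lD^2\le\bar\lambda^2D^2$. Thus $\hat f=E_\theta[a(\theta)G_\theta]$ with $E_\theta a^2\le\bar\lambda^2D^2$.

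Use Lemma 1(a) with $\sinh\tau=1/(4R\sigma)$. Then $\tau\ge c/\sigma$, and $e^{3y^2}=\exp(3|w|^2/(16\sigma^2))$ has bounded expectation. By the Cauchy–Schwarz inequality, for every sample,

$$\operatorname{dist}_{L^2(\Omega)}(\hat f,\Pi_M)\le C\bar\lambda e^{-cM/\sigma}. \tag{12}$$

By Lemma 8(a), some target in the class is at distance at least $c'M^{-s}$ from all clipped polynomials of degree at most $M$. Take $M=\lceil C_4\sigma\ln\bar\lambda\rceil\le2C_4\bar\lambda$. Since $\bar\lambda\ge4$, a large constant $C_4$ makes (12) smaller than $c'M^{-s}/2$. Clipping is a contraction, so $[\hat f]$ stays at distance at least $c'M^{-s}/2$ from this target. □

### 3.2. Why ELM is insensitive to $L$ and $\sigma$

The proofs show that the risk is governed by one number, the resolution $m$ of the fitted function. The squared bias is at most $Cm^{-2s}$ and the variance is at most $Cm^n/l$. Once $L\ge m^n$, resolution $m$ is available at every admissible scale. Changing $L$ or $\sigma$ changes only the value of $\lambda$ that selects it.

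This value can be chosen from the data. Lemma 6 supplies one candidate for each $m\le\min\{L^{1/n},l\}$, without reference to $s$. Fit these candidates on half of the sample and select one on the other half. By [24, Theorem 7.1], the expected excess risk is at most twice that of the best candidate plus $C(1+\ln l)/l$. The order in Theorem 2 is therefore attained without knowing $s$.

Theorem 1 also bounds the oscillation caused by redrawing the hidden layer. Let $s<(n+1)/2$ and $0<\delta<1$, and fix a law in $\mathcal P_s$. With probability at least $1-\delta$ over the hidden layer, the clipped pseudo-inverse ELM has excess risk, averaged over the sample, at most

$$C\Big[\Big(\frac{\ln(2/\delta)}L\Big)^{2s/n}+\frac Ll\Big],$$

with $C$ independent of $\sigma$. To see this, split the nodes into $\lceil\log_2(1/\delta)\rceil$ groups of nearly equal size. The claim is trivial if there are more groups than nodes. By Markov's inequality, each group independently attains twice its bound in Theorem 1 with probability at least $1/2$. One successful group suffices for Lemma 7 with $\gamma\to0$.

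### 3.3. Comparison with earlier experimental results

In [1], the infinite network with tuned $\lambda$ performed about as well as the best finite network, or better. Its error changed little for $1\le\sigma\le10^3$. Both findings agree qualitatively with Theorem 2.

The same experiments used $\lambda\le2^{16}$, and the errors were larger at small $\sigma$. Our results suggest that the bounded range of $\lambda$ is a cause. With unrestricted $\lambda$, Theorem 2 shows no loss of order at small $\sigma$. With $\lambda\le l^a$ and fixed $a\ge2$, Theorem 3 shows that the minimax order is attained exactly when

$$\sigma\gtrsim l^{1/(2s+n)}/\ln l,$$

within its range $\sigma\ge1$ and $s<(n+1)/2$. A large $\sigma$ thus remains the practical choice, since it avoids exponentially large values of $\lambda$. This comparison is an interpretation. Those experiments need not satisfy our assumptions, and we report no new ones.

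## 4. Conclusions

For Sobolev smoothness below $(n+1)/2$, bounded input density and bounded labels, clipped ELM with tuned $\lambda$ has worst-case excess risk of exact order $L^{-2s/n}+l^{-2s/(2s+n)}$, uniformly over all weight scales. Tuning $\sigma$, or tuning $L$ beyond $l^{n/(2s+n)}$, can improve this risk by at most a constant factor. In this sense the question of [3] on the number of hidden nodes and the conjecture of [1] on the kernel parameter are both answered.

The results compare worst-case risks, so they do not say that two scales perform equally on each individual distribution. They assume exact arithmetic, and their constants depend on the dimension. Smoothness $s\ge(n+1)/2$ is covered uniformly only for $\sigma\le m^{1-\eta}$.
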